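# Installing Strict Equilibria with a Common Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much strictness a reward designer loses when all players must receive the same reward. Consider $n$ players with $m$ actions each. We show that individual rewards installing a strict correlated equilibrium can always be replaced by one common reward, at most $4n(m-1)$ times larger, without weakening any incentive constraint. A factor of $n(m-1)-3$ is sometimes necessary. For coarse correlated equilibria the factor is $\Theta(n)$, whatever the number of actions, and in Markov games both factors are multiplied by the horizon. The key step is an inequality for Markov chains: the distribution of a continuous-time chain on $m$ states travels an $\ell_1$-distance of at most $4(m-1)$, whatever its transition rates.

## 1 Introduction

Reward design can make a desired behavior self-enforcing, and a large strictness gap keeps it so when agents are only approximately rational. Designers usually obtain such gaps by giving each agent its own reward. However, many systems offer just one reward, such as a team bonus or the shared signal in cooperative reinforcement learning. A single payoff table must then discipline everyone, and an entry raised to keep one agent obedient may tempt another to deviate.

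We study this tension in the framework of McMahan, Wu, Chen, Zhu, and Xie [10], where a designer chooses bounded rewards to make a target behavior a strict equilibrium. Suppose that individual rewards in $[-1,1]$ install the target. *How large must a common reward be to install it just as strictly?* We call the worst-case answer the *price of a common reward*.

Awaya and Krishna [1] recently showed that an installable target with positive marginals can be installed by some common reward. Their construction does not control the gap under a reward bound. For example, let two players coordinate on one of three actions with probabilities $p=(\eta,\frac{1-\eta}2,\frac{1-\eta}2)$. The construction pays $0$ on the diagonal and $-\frac12(1/p_j+1/p_k)$ elsewhere. Rescaled to $[-1,1]$, it has gap $O(\eta)$, although gap $2$ is possible. Since a target can have probabilities on many scales and nearly identical conditionals, it is not obvious that the price is even finite.

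**Our Contributions.** We determine the price up to absolute constants for each solution concept below. Here $H$ is the horizon and $T$ is an explicit function of the action counts, equal to $n(m-1)$ when each player has $m$ actions.

| Strict solution concept | Lower bound | Upper bound |
|---|---|---|
| Nash (sNE) | $1$ | $1$ |
| Correlated (sCE) | $T-3$ | $4T$ |
| Coarse correlated (sCCE) | $(n+1)/6$ | $2n$ |
| Markov-perfect correlated (sMPCE) | $(H+1)(T-4)/2$ | $8HT$ |
| Markov-perfect coarse correlated (sMPCCE) | $(H+1)(n-1)/6$ | $4Hn$ |

The upper bounds hold for every target and preserve each incentive constraint separately. The common rewards can be computed by linear programming.

### 1.1 Related Work

McMahan et al. [10] show that a target is an sCE of some game exactly when each player's supported actions have distinct conditionals. They also give sufficient conditions for installing it with a prescribed gap under a reward bound. Kizilkale, Rodriguez, and Vohra [7] obtain the characterization as well. These works use individual rewards.

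The closest work is Awaya and Krishna [1]. Giving two agents the same score also appears in peer prediction [8], and the difficulty of learning from a team reward is a long-standing theme [13]. These works do not compare the gaps attainable with bounded common and bounded individual rewards.

Our proofs borrow several ideas. Reading the multipliers of incentive constraints as Markov chains goes back to Hart and Schmeidler [4] and Myerson [11]. The monotone partial sums in Lemma 9 are those of the Lovász–Simonovits curve [9]. Related potentials bound the total movement of time-varying consensus systems [2, 5]. We add a level-set argument that gives a linear bound with no dependence on rates or stationary weights. Our sCE lower bound resembles Rubinstein's electronic mail game [12].

## 2 Common Rewards

**Games.** There are $n\ge2$ players with finite action sets $\mathcal A_i=\{0,\dots,d_i\}$, where $d_i\geq1$. Let $\mathcal A=\prod_i\mathcal A_i$, and put
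$$D=\sum_i d_i,\qquad T=\min\Big\{D,\ 2\big(D-\max_i d_i\big)+1\Big\}.$$
A game is a tuple $u=(u_1,\dots,u_n)$ of functions on $\mathcal A$, and $\|u\|_\infty=\max_i\|u_i\|_\infty$. A *common utility* is one function $w$ used by all players.

For a target $\sigma\in\Delta(\mathcal A)$, let $p_{ij}$ be the probability that player $i$ is recommended $j$. If $p_{ij}>0$, we call $j$ *supported* and write $\sigma_{ij}$ for the conditional distribution on $\mathcal A_{-i}$. Otherwise $\sigma_{ij}=0$.

**Definition 1 (Gaps).** For $f:\mathcal A\to\mathbb R$, the *CE gaps* and *CCE gaps* are
$$g_{ijk}(f)=\mathbb E_{x\sim\sigma_{ij}}\big[f(j,x)-f(k,x)\big],\qquad c_{ik}(f)=\mathbb E_{a\sim\sigma}\big[f(a)-f(k,a_{-i})\big].$$
The former range over supported $j$ and all $k\ne j$, and the latter over all $k$ with $p_{ik}<1$. The target is an sCE of $u$ if every $g_{ijk}(u_i)$ is positive, and an sCCE if every $c_{ik}(u_i)$ is positive.

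**Markov Games.** A Markov game has a finite state set $\mathcal S$, a horizon $H$, fixed transitions, and rewards $r_{i,h}(s,a)$. For a Markovian target policy $\pi$, let $V_{i,h}$ and $Q_{i,h}$ be its value and action-value functions. Player $i$'s gaps at stage $(h,s)$ are those of $Q_{i,h}(s,\cdot)$ at the target $\pi_h(s)$. As in the linear programs of [10], we call $\pi$ an sMPCE or sMPCCE if all stage gaps of the corresponding kind are positive.

**Definition 2 (Price of a Common Reward).** Fix a solution concept. A common reward *matches* given individual rewards if each of its gaps is at least the corresponding gap of the individual rewards. The *price* is the infimum of all $C$ such that, whenever individual rewards in $[-1,1]$ strictly install a target, some common reward in $[-C,C]$ matches them. It depends on $\mathcal A$, and for Markov games on $H$, with the worst case taken over state sets and transitions.

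**Remark (Multi-Stage Deviations).** Matching also protects against deviations that span many stages. For a unilateral deviation $\pi'$, the performance difference identity [6] reads
$$V_{i,h}(s)-V^{\pi'}_{i,h}(s)=\mathbb E^{\pi'}\Big[\sum_{t=h}^H \big(V_{i,t}(s_t)-Q_{i,t}(s_t,a_t)\big)\ \Big|\ s_h=s\Big].$$
The right side is a nonnegative combination of stage gaps, with coefficients that do not depend on the rewards. Hence every deviation loses at least as much under a matching common reward.

## 3 Matching Individual Rewards

In this section we prove the upper bounds, beginning with normal-form games.

### 3.1 sNE

A strict Nash equilibrium is a pure profile. Paying $B$ at that profile and $-B$ elsewhere makes every gap $2B$, which is the most that any rewards in $[-B,B]$ can achieve. The price is therefore $1$.

### 3.2 sCE

By duality, the obstacle to a common reward is cancellation. Several players may have deviations that each change the distribution of play substantially, while the sum of these changes is almost zero. Individual rewards can penalize each change, but a common reward responds only to the sum. We limit this cancellation by running the deviations as independent Markov chains.

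A *generator* is a square matrix $M$ with nonnegative off-diagonal entries and zero row sums. Distributions are row vectors, and $\delta_o$ is the point mass at $o$. Define the *length* of $M$ by
$$\ell(M)=\max_o\int_0^\infty\|\delta_oMe^{tM}\|_1\,dt .$$

**Theorem 3 (Chain Length).** *Every generator $M$ on $m$ states satisfies $\ell(M)\le4(m-1)$.*

We prove this in Section 4. Given generators $M_i$ on $\mathcal A_i$, let $L_i=I\otimes\dots\otimes M_i\otimes\dots\otimes I$ act on coordinate $i$ of $\mathcal A$, and let $L=\sum_iL_i$.

**Lemma 4 (Limited Cancellation).** *For every $x\in\mathbb R^{\mathcal A}$ and every $i$, we have $\|xL_i\|_1\le\ell(M_i)\,\|xL\|_1$.*

*Proof.* The $L_i$ commute, and $e^{tL}=\bigotimes_i e^{tM_i}$. Thus $\delta_aL_ie^{tL}$ is the tensor product of $\delta_{a_i}M_ie^{tM_i}$ with $n-1$ probability vectors. By the triangle inequality, every $y\in\mathbb R^{\mathcal A}$ satisfies
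$$\int_0^\infty\|yL_ie^{tL}\|_1\,dt\le\ell(M_i)\,\|y\|_1 .$$
Let $z(t)=xL_ie^{tL}$. Taking $y=x$ shows that $\liminf_{t\to\infty}\|z(t)\|_1=0$. Since $z'(t)=(xL)L_ie^{tL}$, taking $y=xL$ gives
$$\|xL_i\|_1=\|z(0)\|_1\le\int_0^\infty\|z'(t)\|_1\,dt\le\ell(M_i)\,\|xL\|_1.\qquad\blacksquare$$

**Theorem 5 (sCE Matching).** *For every $\sigma\in\Delta(\mathcal A)$ and every game with $\|u\|_\infty\le B$, there is a common utility $w$ with $\|w\|_\infty\le4TB$ and $g_{ijk}(w)\ge g_{ijk}(u_i)$ for all $i,j,k$.*

*Proof.* By the minimax theorem, it suffices to show that every probability vector $\lambda$ on the triples $(i,j,k)$ satisfies
$$\max_{\|w\|_\infty\le4TB}\ \sum_{i,j,k}\lambda_{ijk}\big(g_{ijk}(w)-g_{ijk}(u_i)\big)\ge0.\tag{1}$$
Let $M_i$ be the generator with off-diagonal entries $M_i(j,k)=\lambda_{ijk}/p_{ij}$ for supported $j$, and with zero rows for unsupported $j$. For every $f$,
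$$\sum_{j,k}\lambda_{ijk}\,g_{ijk}(f)=-\sigma L_if .$$
The left side of (1) therefore equals
$$4TB\,\|\sigma L\|_1+\sum_i\sigma L_iu_i\ \ge\ B\Big(4T\|\sigma L\|_1-\sum_i\|\sigma L_i\|_1\Big).$$
Theorem 3 and Lemma 4 give $\|\sigma L_i\|_1\le4d_i\|\sigma L\|_1$, so $\sum_i\|\sigma L_i\|_1\le4D\|\sigma L\|_1$.

For a player $i^*$ with the most actions, we also have $\|\sigma L_{i^*}\|_1\le\|\sigma L\|_1+\sum_{i\ne i^*}\|\sigma L_i\|_1$. Hence
$$\sum_i\|\sigma L_i\|_1\le\big(1+8(D-d_{i^*})\big)\|\sigma L\|_1 .$$
The smaller of these two bounds is at most $4T\|\sigma L\|_1$, which proves (1). $\blacksquare$

**Algorithmic Interpretation.** The gaps are linear in $w$. Minimizing $\|w\|_\infty$ subject to $g_{ijk}(w)\ge g_{ijk}(u_i)$ is thus a linear program of size polynomial in $|\mathcal A|$. Theorem 5 shows that it is always feasible and bounds its value. Combined with a smoothed logarithmic scoring rule (see [3]), the theorem also gives a quantitative form of the result of [1].

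**Corollary 6.** *If individual utilities in $[-B,B]$ make all CE gaps at least $\epsilon$, then a common utility in $[-B,B]$ makes them all at least $\epsilon/(4T)$. In particular, suppose that each player has at most $m$ actions, and that the conditionals of each player's supported actions are pairwise at total variation distance at least $\gamma\in(0,1]$. Then a common utility in $[-B,B]$ makes all CE gaps at least*
$$\frac{B\gamma^2}{2T\ln(2m+2)}.$$

*Proof.* The first claim follows by rescaling. For the second, fix $i$ and let $\mu$ be the unweighted average of the conditionals of its supported actions. Put $\varphi_j(x)=\ln(1+\sigma_{ij}(x)/\mu(x))$, taken to be zero where $\mu(x)=0$. Define $u_i(j,x)=\varphi_j(x)+\mathbb E_\mu\varphi_j$.

We have $0\le\varphi_j\le\ln(m+1)$, and $\mathbb E_\mu\varphi_j\le\ln2$ by Jensen's inequality. So $u_i$ takes values in $[0,\ln(2m+2)]$. Moreover,
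$$g_{ijk}(u_i)=\sum_{x:\mu(x)>0}\big(\sigma_{ij}(x)+\mu(x)\big)\ln\frac{\sigma_{ij}(x)+\mu(x)}{\sigma_{ik}(x)+\mu(x)} .$$
For supported $k$, this is $2\,\mathrm{KL}\big(\frac{\sigma_{ij}+\mu}2\,\|\,\frac{\sigma_{ik}+\mu}2\big)\ge\gamma^2$ by Pinsker's inequality. For unsupported $k$, it is at least $2\ln2>\gamma^2$. Shift and rescale $u$ into $[-B,B]$, and apply the first claim. $\blacksquare$

### 3.3 sCCE

A coarse deviation ignores the recommendation. The distribution of the associated Markov chain moves along a line segment, so the number of actions no longer matters.

**Theorem 7 (sCCE Matching).** *For every $\sigma$ and every game with $\|u\|_\infty\le B$, there is a common utility $w$ with $\|w\|_\infty\le2nB$ and $c_{ik}(w)\ge c_{ik}(u_i)$ for all $i,k$.*

*Proof.* Given a probability vector $\lambda$ on the pairs $(i,k)$, let $M_i$ have off-diagonal entries $M_i(j,k)=\lambda_{ik}$. Then $\sum_k\lambda_{ik}c_{ik}(f)=-\sigma L_if$ for every $f$.

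Put $\alpha=\sum_k\lambda_{ik}$. If $\alpha=0$, then $M_i=0$. Otherwise, $\delta_oe^{tM_i}=\nu+e^{-\alpha t}(\delta_o-\nu)$, where $\nu_k=\lambda_{ik}/\alpha$. In both cases $\ell(M_i)\le2$. Lemma 4 gives $\sum_i\|\sigma L_i\|_1\le2n\|\sigma L\|_1$, and the minimax argument of Theorem 5 applies with $2n$ in place of $4T$. $\blacksquare$

### 3.4 sMPCE and sMPCCE

In a Markov game, individual incentives can come from future rewards. We reproduce them with immediate rewards.

**Theorem 8 (Markov Matching).** *For every Markovian policy and all individual rewards in $[-B,B]$, some common reward bounded by $8HTB$ matches all CE stage gaps. Some common reward bounded by $4HnB$ matches all CCE stage gaps.*

*Proof.* Each $Q_{i,h}(s,\cdot)$ is bounded by $HB$. Apply Theorem 5 or Theorem 7 to each stage game to obtain $w_{h,s}$, and set
$$r_h(s,a)=w_{h,s}(a)-\mathbb E_{\pi_h(s)}w_{h,s}.$$
This at most doubles the bound. By backward induction, the value of $\pi$ under $r$ is zero at every stage, so its action-value function is $r$ itself. The stage gaps are therefore those of $w_{h,s}$. $\blacksquare$

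## 4 The Length of a Markov Chain

We now prove Theorem 3. A potential argument first bounds a weighted sum of the variations of the individual state probabilities. The weights may be arbitrarily unequal, so this is not enough. We remove them by applying the same bound to every level set of variation per unit weight.

Call a matrix $N$ *transient* if it has nonnegative off-diagonal entries and negative row sums. Then $e^{tN}$ is nonnegative and decays exponentially, and $(-N)^{-1}=\int_0^\infty e^{tN}dt\ge0$. Principal submatrices of $N$ are also transient. Vector and matrix inequalities are entrywise.

For a continuously differentiable $f$ on $[0,\infty)$, write
$$\operatorname{var}f=|f(0)|+\int_0^\infty|f'(t)|\,dt .$$
If $g\ge0$ is continuous and integrable, then $(f*g)(0)=0$ and $(f*g)'=f(0)g+f'*g$. Hence
$$\operatorname{var}(f*g)\le\operatorname{var}f\cdot\int_0^\infty g .\tag{2}$$

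**Lemma 9 (Weighted Variation).** *Let $N$ be a transient $m\times m$ matrix, let $\rho$ be a positive row vector with $\rho N\le0$, and let $q(t)=\delta_oe^{tN}$. Then*
$$\sum_j\rho_j\operatorname{var}q_j\le2\sum_j\rho_j .$$

*Proof.* Put $y_j=q_j/\rho_j\geq 0$ and
$$\Phi(t)=\sum_{j,k}\rho_j\rho_k\max\{y_j(t),y_k(t)\}.$$
This function is continuous and nonnegative, and $\Phi(0)=2\sum_j\rho_j-\rho_o$.

The $y_j$ are real analytic. Every bounded time interval therefore splits into finitely many subintervals on which their order is fixed. On one of these, relabel so that $y_1\ge\dots\ge y_m$. Let $Z_l=q_1+\dots+q_l$, with $Z_0=0$. For $l\geq1$,
$$Z_l'=\sum_jy_jb_j,\qquad\text{where } b_j=\rho_j\sum_{k\le l}N_{jk}.$$
We have $b_j\le0$ for $j\le l$ and $b_j\ge0$ for $j>l$. Thus $y_jb_j\le y_lb_j$ for every $j$, and
$$Z_l'\le y_l\sum_{k\le l}(\rho N)_k\le0 .$$
It follows that $|q_k'|=|Z_k'-Z_{k-1}'|\le-Z_k'-Z_{k-1}'$.

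On the same subinterval, $\Phi=\sum_k\rho_k(Z_{k-1}+Z_k)$. Hence $\sum_k\rho_k|q_k'|\le-\Phi'$. Integrating over all times and adding $\sum_k\rho_kq_k(0)=\rho_o$ proves the lemma. $\blacksquare$

**Lemma 10 (Unweighted Variation).** *If $N$ is a transient $m\times m$ matrix and $q(t)=\delta_oe^{tN}$, then $\sum_j\operatorname{var}q_j\le4m-2$.*

*Proof.* Let $v_j=\operatorname{var}q_j$, which is finite by exponential decay. Let $\rho=(1,\dots,1)(-N)^{-1}$, so that $\rho>0$ and $\rho N\le0$.

Fix $\theta>0$. Let $S=\{j:v_j>\theta\rho_j\}$, and let $R$ be its complement. We claim that
$$\sum_{j\in S}\rho_j(v_j-\theta\rho_j)\le2\sum_{j\in S}\rho_j.\tag{3}$$
This is trivial if $S$ is empty. Otherwise, $\rho N\le0$ gives
$$0\le\rho_RN_{RS}\le\rho_S(-N_{SS}).\tag{4}$$
Solving $q_S'=q_SN_{SS}+q_RN_{RS}$ yields
$$q_S(t)=\tilde q(t)+\int_0^tq_R(t-s)\,N_{RS}\,e^{sN_{SS}}\,ds,\qquad\tilde q(t)=q_S(0)e^{tN_{SS}}.$$
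Write $\tilde v_j=\operatorname{var}\tilde q_j$. Using (2), then $v_R\le\theta\rho_R$, and then (4), we obtain
$$v_S\ \le\ \tilde v+v_RN_{RS}(-N_{SS})^{-1}\ \le\ \tilde v+\theta\rho_RN_{RS}(-N_{SS})^{-1}\ \le\ \tilde v+\theta\rho_S .$$
If $o\notin S$, then $\tilde v=0$. If $o\in S$, then Lemma 9 applies to $N_{SS}$ and $\rho_S$, because (4) gives $\rho_SN_{SS}\le0$. In both cases $\sum_{j\in S}\rho_j\tilde v_j\le2\sum_{j\in S}\rho_j$, which proves (3).

Let $j_0$ minimize $v_j/\rho_j$. When $\theta<v_{j_0}/\rho_{j_0}$, the set $S$ contains every state. For these $\theta$, Lemma 9 shows directly that (3) remains true with $\theta\rho_{j_0}^2$ added to its left side.

Now integrate over $\theta\in(0,\infty)$. State $j$ lies in $S$ exactly when $\theta<v_j/\rho_j$, so it contributes $v_j^2/2$ on the left and $2v_j$ on the right. The added term contributes $v_{j_0}^2/2$. The weights have cancelled, leaving
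$$v_{j_0}^2+\sum_jv_j^2\le4\sum_jv_j .$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_jv_j\Big)^2\le\Big(m-\tfrac12\Big)\Big(2v_{j_0}^2+\sum_{j\ne j_0}v_j^2\Big)\le(4m-2)\sum_jv_j.\qquad\blacksquare$$

*Proof of Theorem 3.* For $\kappa>0$, apply Lemma 10 to $N=M-\kappa I$, for which $q(t)=e^{-\kappa t}\delta_oe^{tM}$. Fix $\tau>0$. The vector $q$ has mass $1$ at time zero, has mass $e^{-\kappa\tau}$ at time $\tau$, and tends to zero. Therefore
$$1+\int_0^\tau\|q'(t)\|_1\,dt+e^{-\kappa\tau}\le4m-2 .$$
Let $\kappa\to0$ and then $\tau\to\infty$. $\blacksquare$

## 5 Lower Bounds

We next show that each upper bound has the correct order. For normal-form games, this holds even if the designer only wants to preserve the smallest gap.

### 5.1 sCE

We build a path of profiles along which the players take turns deviating. At each step, the deviating player is almost sure of the current profile. A common utility must then decrease along the whole path, while an individual utility need only decrease at its owner's steps.

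**Theorem 11 (sCE Lower Bound).** *Let $T\ge4$. There are targets $\sigma^K$ and a game with $\|u\|_\infty=1$ such that, as $K\to\infty$:*

1. *every CE gap of $u$ is at least $\frac12-o(1)$;*
2. *every common utility in $[-1,1]$ has a CE gap of at most $\frac2{T-2}+o(1)$;*
3. *every common utility matching $u$ has norm at least $T-3-o(1)$.*

*Proof.* **The target.** Choose players $i_1,\dots,i_T$ so that consecutive players differ and player $i$ appears at most $d_i$ times. If $T=D$, use each player $d_i$ times. Otherwise, use the player $i^*$ with the most actions $D-d_{i^*}+1$ times and every other player $d_i$ times. In either case no player is used more than $(T+1)/2$ times, so an ordering without equal neighbors exists.

Let $a^0=\mathbf 0$, and obtain $a^t$ from $a^{t-1}$ by adding one to coordinate $i_t$. Let $\sigma^K$ be supported on these profiles, with
$$\sigma^K(a^t)\propto K^{\min\{t,\,T-2\}},\qquad 0\le t\le T .$$
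For supported $j$, consider the indices $t$ with $a^t_i=j$, and let $J_{ij}$ consist of those that maximize $\min\{t,T-2\}$. As $K\to\infty$, the conditional $\sigma^K_{ij}$ tends to the uniform distribution on $F_{ij}=\{a^t_{-i}:t\in J_{ij}\}$.

We compute *limiting gaps* with these distributions. The actual gaps of any $f$ differ from them by at most $\eta_K\|f\|_\infty$, where $\eta_K\to0$.

**The individual utilities.** For each player $i$, at most one $F_{ij}$ has several elements, since $J_{ij}$ must then contain two of the three indices $T-2,T-1,T$.

The singleton sets $F_{ij}$ of player $i$ are distinct. Indeed, suppose $J_{ij}=\{s\}$ and $J_{ik}=\{t\}$, with $s<t$ and $a^s_{-i}=a^t_{-i}$. Then $t=s+1$ and $i_t=i$. If $t<T$, we have $a^{t+1}_i=k$, contradicting $J_{ik}=\{t\}$. If $t=T$, we have $a^{T-2}_i=j$, contradicting $J_{ij}=\{T-1\}$.

With $F_{ij}=\emptyset$ for unsupported $j$, define
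$$u_i(j,x)=\begin{cases}1&\text{if }F_{ij}=\{x\},\\ 1/2&\text{if }x\in F_{ij}\text{ and }|F_{ij}|>1,\\ -1&\text{otherwise.}\end{cases}$$
If $F_{ij}$ is a singleton, obedience earns $1$ in the limit and any deviation earns at most $1/2$. If it has several elements, obedience earns $1/2$ and any deviation earns at most $0$. This proves claim 1.

**The common utility.** By *step $t$* we mean player $i_t$'s deviation from $a^{t-1}_{i_t}$ to $a^t_{i_t}$. For $t\le T-2$, the recommended action has index set $J=\{t-1\}$. The limiting gap of $f$ at step $t$ is therefore
$$f(a^{t-1})-f(a^t).\tag{5}$$
These differences telescope. For every $t\le T-2$, the actual gaps of a common utility $w$ at the first $t$ steps thus sum to at most $(2+T\eta_K)\|w\|_\infty$. Taking $t=T-2$ proves claim 2.

For $t\le T-3$, the profile $a^{t+1}$ is strictly heavier than $a^t$ and gives player $i_t$ the same action. Hence $u_{i_t}(a^t)=-1$, while $u_{i_t}(a^{t-1})=1$. Each of the first $T-3$ steps has limiting gap $2$ under $u$. Matching requires $(T-3)(2-\eta_K)\le(2+T\eta_K)\|w\|_\infty$, which proves claim 3. $\blacksquare$

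### 5.2 sCCE

For coarse deviations, a symmetric target on two actions suffices.

**Theorem 12 (sCCE Lower Bound).** *There is a target for which individual utilities in $[-1,1]$ make every CCE gap at least $1/3$, while every common utility $w$ has a CCE gap of at most $2\|w\|_\infty/(n+1)$.*

*Proof.* Draw $\theta$ uniformly from $[0,1]$, and recommend independent Bernoulli($\theta$) actions. Let $u_i(a)=1$ if $a_i=a_{i+1}$, with indices taken cyclically, and $u_i(a)=-1$ otherwise. Two recommendations agree with probability $2/3$, so obedience earns $1/3$. Every fixed action earns at most $0$.

The number of ones is uniform on $\{0,\dots,n\}$, and given this number the profile is uniform. Let $W_t$ be the average of $w$ over binary profiles with $t$ ones. Then
$$\sum_ic_{i1}(w)=\frac1{n+1}\sum_{t=0}^{n-1}(n-t)(W_t-W_{t+1})=\frac n{n+1}\big(w(\mathbf0)-\mathbb E_\sigma[w\mid a\ne\mathbf0]\big).\tag{6}$$
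The right side is at most $2n\|w\|_\infty/(n+1)$, so one of the $n$ gaps is as small as claimed. $\blacksquare$

### 5.3 sMPCE and sMPCCE

Individual rewards can amplify a first-stage incentive over the whole horizon. We deny this to a common reward by giving the same continuation to both ends of the telescoping sums above.

**Theorem 13 (Markov Lower Bounds).** *The price is at least $(H+1)(T-4)/2$ for sMPCE, and at least $(H+1)(n-1)/6$ for sMPCCE.*

*Proof.* Take a target $\sigma$, a game with $\|u\|_\infty\le1$, and a distribution $\xi$ on $\mathcal A\setminus\{\mathbf0\}$. Build a Markov game with $\mathcal S=\mathcal A$ as follows.

- At time $1$, the target is $\sigma$ and the rewards are $u$. The next state is the played profile $a$ if $a\ne\mathbf0$, and is drawn from $\xi$ otherwise.
- At later times, the state $s$ does not change and the target is the pure profile $\mathbf0$. Player $i$ receives $u_i(s)/2$ for action $0$ and $-1$ for any other action.

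All later gaps are at least $1/2$. At the first stage,
$$Q_{i,1}(s,a)=\frac{H+1}2\,u_i(a)-\frac{H-1}2\big(u_i(\mathbf0)-\mathbb E_\xi u_i\big)\mathbf 1\{a=\mathbf0\}.\tag{7}$$
Now let $Q$ be the first-stage action-value function of any common reward bounded by $C$. Playing $\mathbf0$ and playing $a\sim\xi$ induce the same distribution of next states. Hence
$$Q(\mathbf0)-\mathbb E_\xi Q\le2C,\qquad\|Q\|_\infty\le HC.\tag{8}$$

**sMPCE.** We may assume $T\ge5$. Use $\sigma^K$ and $u$ from Theorem 11, and let $\xi$ be the point mass at $a^{T-3}$.

The only set $F_{ij}$ containing $\mathbf0_{-i}$ is $F_{i_1,0}$, so the correction in (7) affects only that recommendation's limiting gaps. For that recommendation, obedience earns at least $1-\frac{H-1}2$ and every deviation earns $-\frac{H+1}2$. These gaps remain positive. All other limiting gaps are those of $u$ multiplied by $\frac{H+1}2$.

Thus the policy is an sMPCE for large $K$, and steps $2,\dots,T-3$ have limiting gap $H+1$. Summing over the first $T-3$ steps and using (5) and (8), matching requires
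$$(H+1)(T-4)-o(1)\le(2+TH\eta_K)\,C .$$
Letting $K\to\infty$ gives the first bound.

**sMPCCE.** Use $\sigma$ and $u$ from Theorem 12, and let $\xi$ be $\sigma$ conditioned on $a\ne\mathbf0$. Here $\sigma(\mathbf0)=\frac1{n+1}$, $u_i(\mathbf0)=1$, and $\mathbb E_\sigma u_i=\frac13$.

The correction in (7) therefore lowers the value of obedience by $\frac{H-1}{3n}$, and it does not raise the value of any deviation. Every first-stage gap is at least
$$\frac{H+1}3-\frac{H-1}{3n}\ge\frac{(H+1)(n-1)}{3n}>0 .$$
By (6) and (8), matching requires $(H+1)(n-1)/3\le2C$. $\blacksquare$

## 6 Conclusion

One common reward can reproduce every incentive that individual rewards provide at a target. For $n$ players with $m$ actions, the worst-case cost in reward size is $\Theta(nm)$ for correlated equilibria and $\Theta(n)$ for coarse correlated equilibria, with a further factor of $H$ in Markov games.

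The exact constants remain open. Our sCE lower bound uses very unequal recommendation probabilities, and we do not know the cost of preserving only the smallest gap when the marginals are nearly uniform. Similarly, our Markov lower bounds concern matching all gaps, and preserving only the smallest gap over all stages may be cheaper.
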